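# Same-realization forecasting with the orthogonal greedy algorithm in high-dimensional regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The orthogonal greedy algorithm (OGA), stopped by a high-dimensional Akaike criterion (HDAIC), is known to be rate optimal for dependent data when the point to be predicted is independent of the sample. We ask whether it forecasts the next observation of the series equally well. In general it does not. For bounded data with sparsity index $\gamma$, its exact worst-case rate is $(\log p/n)^{1-1/\gamma}$ rather than $(\log p/n)^{1-1/(2\gamma)}$, and the worst case is attained by a 3-dependent series. A median of rolling-window forecasts recovers the optimal rates without any mixing condition. For Gaussian models with a well-conditioned spectral density, we prove that the unmodified procedure already attains them.

## 1. Introduction

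Forecasting is a main reason for fitting a regression to time series data. Consider the model

$$y_t=\beta^\top z_t+\varepsilon_t,\qquad t=1,\dots,n,\tag{1.1}$$

in which the dimension $p$ of $z_t$ may greatly exceed $n$. Ing (2020) studied the estimator $\hat\beta$ obtained by ranking the predictors with OGA and choosing their number with HDAIC. He proved that this procedure, OGA+HDAIC, adapts to unknown sparsity and attains the optimal rate for

$$L_n=(\hat\beta-\beta)^\top\Gamma(\hat\beta-\beta),\qquad \Gamma=\mathrm E(z_tz_t^\top).$$

Serial dependence enters his theory only through two concentration conditions on sample moments.

The loss $L_n$ is the mean squared error at a predictor vector drawn independently of the data. A forecaster, however, evaluates the fit at $z_{n+1}$. The resulting error is $\varepsilon_{n+1}-\mathcal E_n$, where

$$\mathcal E_n=(\hat\beta-\beta)^\top z_{n+1}.$$

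For nested autoregressions, Ing and Wei (2003, 2005) showed that such same-realization forecasts are asymptotically as accurate as independent-realization ones. OGA makes a long sequence of choices among $p$ unordered variables, and each choice may carry information about $z_{n+1}$. It is therefore unclear whether $\mathcal E_n^2$ has the same order as $L_n$. To our knowledge, this question has not been studied.

In this paper we show that the answer is negative under Ing's conditions, even for bounded and finitely dependent series, and we find the exact worst-case rate. We then give two positive results. A simple modification of the forecast restores the optimal rates under the original conditions. For nondegenerate Gaussian series, no modification is needed.

Section 2.1 lists the assumptions, Section 2.2 determines the worst-case rate, and Section 2.3 treats the modified forecast. The Gaussian theorem is stated in Section 3.1, compared with earlier work in Section 3.2, and proved in Section 3.3. Section 4 concludes, and the Appendix contains three lemmas.

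## 2. Same-Realization Forecasts under Concentration Conditions

### 2.1. Models and assumptions

For each $n$, the series $(z_t,\varepsilon_t)$ is strictly stationary with mean zero and $\mathrm E(z_t\varepsilon_t)=0$. The procedure is scale invariant, so we take $\mathrm Ez_{tj}^2=1$. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $c,C$ for positive constants that do not depend on $n$. Throughout, $\bar\delta>0$ is fixed and

$$\delta=(\log p/n)^{1/2}\to0,\qquad K=\lfloor\bar\delta/\delta\rfloor<p.\tag{2.1}$$

In particular, $\log n=O(\log p)$.

Let $Y,Z_1,\dots,Z_p\in\mathbb R^n$ be the data columns, let $Z=(Z_1,\dots,Z_p)$, and put $\hat\Gamma=Z^\top Z/n$. Let $H_J$ project onto the span of $\{Z_j:j\in J\}$. Starting from $\hat J_0=\emptyset$, OGA forms $\hat J_{k+1}$ by adding to $J=\hat J_k$ the index $j\notin J$ with the largest score

$$\hat\mu_{J,j}=\frac{|Z_j^\top(I-H_J)Y|}{n^{1/2}\|Z_j\|}.$$

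Ties go to the smallest index. Let $\hat\beta_k$ be the least squares estimator on $\hat J_k$ and $\hat\sigma_k^2$ its mean squared residual. HDAIC selects

$$\hat k=\arg\min_{1\le k\le K}(1+s_ak\delta^2)\hat\sigma_k^2 .$$

We set $\hat\beta=\hat\beta_{\hat k}$, $v_k=\hat\beta_k-\beta$ and $v=v_{\hat k}$.

The following conditions come from Ing (2020). Condition (A6) collects his remaining requirements, with explicit sufficient bounds on the tuning constants.

**(A1)** $P(\|n^{-1}\sum_{t=1}^nz_t\varepsilon_t\|_\infty\ge c_1\delta)\to0$.

**(A2)** $P(\max_{i,j}|\hat\Gamma_{ij}-\Gamma_{ij}|\ge c_2\delta)\to0$.

**(A3)** $\|\beta\|=O(1)$ and, for some $\gamma\ge1$ and all $J$, $\sum_{j\in J}|\beta_j|\le C(\sum_{j\in J}\beta_j^2)^{(\gamma-1)/(2\gamma-1)}$.

**(A4)** $\|\beta\|_\infty=O(1)$ and, for all $J$, $\sum_{j\in J}|\beta_j|\le C\max_{j\in J}|\beta_j|$.

**(A5)** If $|J|\le\bar D/\delta$ and $j\notin J$, the population regression coefficients of $z_{tj}$ on $(z_{ti})_{i\in J}$ have $\ell_1$-norm less than a constant $M$.

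**(A6)** $\lambda_{\min}(\Gamma)\ge\lambda_1>0$, $n^{-1}\sum_t\varepsilon_t^2\to\sigma^2>0$ in probability, and

$$\bar\delta<\min(\bar D,\lambda_1/c_2),\qquad s_a>\frac{2(c_1^2+c_2^2)}{\sigma^2(\lambda_1-c_2\bar\delta)}.$$

We call (2.1), (A1), (A2), (A5) and (A6) the *basic conditions*. Under them, Theorem 3.1 of Ing (2020) gives $L_n=O_p(\varrho_n)$ in three cases.

- **Case I.** (A3) holds, and $\varrho_n=\delta^{2-1/\gamma}$.
- **Case II.** (A4) holds with $\delta\log n\to0$, and $\varrho_n=\delta^2\log n$.
- **Case III.** The $k_0$ nonzero coefficients are bounded away from zero, $\mathrm Ey_t^2=O(1)$, $k_0\|\beta\|_1^2\delta^2\to0$, and $\varrho_n=k_0\delta^2$.

In Case III, $k_0$ is bounded because $\lambda_1\|\beta\|^2\le\mathrm Ey_t^2$. Thus $\|\beta\|_1=O(1)$ in all three cases. Under the basic conditions and (A3), Ing's Theorem 2.1 and the proof of his Theorem 3.1 also give

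$$\max_{1\le k\le K}\frac{v_k^\top\Gamma v_k}{k^{1-2\gamma}+k\delta^2}=O_p(1),\qquad \hat k=O_p(\delta^{-1/\gamma}).\tag{2.2}$$

### 2.2. The worst-case rate of OGA+HDAIC

**Theorem 2.1.**

(i) *Assume the basic conditions and (A3). If the $z_{tj}$ are uniformly bounded, then*

$$\mathcal E_n^2=O_p\{(\log p/n)^{1-1/\gamma}\}.$$

(ii) *There are absolute constants $s_0,\delta_0>0$ with the following property. Let $\gamma\ge1$, $s_a\ge s_0$ and $\bar\delta\le\delta_0$, and let $p$ obey (2.1). Then there is a sequence of models satisfying the conditions of (i), with $(z_t,\varepsilon_t)$ uniformly bounded and 3-dependent, such that for some $c>0$*

$$\liminf_{n\to\infty}P\{\mathcal E_n^2\ge c(\log p/n)^{1-1/\gamma}\}\ge1/8 .$$

*In these models the errors are independent and symmetric given the entire predictor series.*

**Proof.** Since $v_j=-\beta_j$ outside $\hat J_{\hat k}$,

$$\|v\|_1\le\hat k^{1/2}\|v\|+\sum_{j\notin\hat J_{\hat k}}|\beta_j|.\tag{2.3}$$

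By (A3), the last sum is at most $C\|v\|^{2(\gamma-1)/(2\gamma-1)}$. Now $\|v\|^2=O_p(\delta^{2-1/\gamma})$ and (2.2) give

$$\|v\|_1=O_p(\delta^{1-1/\gamma}),\tag{2.4}$$

which proves (i).

For (ii), we construct many pairs of predictors whose scores differ only through a telescoping sum. The end term of this sum reveals a coordinate of the future.

*The model.* Let $A_t$ be i.i.d. Bernoulli$(1/2)$ and put $B_t=A_t(1-A_{t-1})$. Then $P(B_t=1)=1/4$, and $B_t=1$ forces $B_{t-1}=B_{t+1}=0$. Let $R_{ti},R'_{ti},R''_t,U_{ti}$ be independent fair signs, independent of $(A_t)$. For $1\le i\le m$, with $m$ chosen below, define

$$u_{ti}=2B_tR'_{ti},\qquad g_{ti}=2B_tU_{ti},\qquad\varepsilon_t=2B_tR''_t,$$

$$a_{ti}=\tfrac2{\sqrt3}(1-B_t)R_{ti},\qquad\eta_{ti}=\tfrac1{\sqrt2}R_{ti}(g_{t+1,i}-g_{t-1,i}).$$

At each $t$ these variables are orthonormal. Those in the first line vanish when $B_t=0$, and those in the second vanish when $B_t=1$.

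For $n\ge2$, the event $E=\{B_0=B_1=0,\ B_{n+1}=1\}$ has probability $1/8$. On $E$,

$$\sum_{t=1}^na_{ti}\eta_{ti}=\sqrt{2/3}\,(g_{n+1,i}+g_{ni}-g_{1i}-g_{0i})=2\sqrt{2/3}\,U_{n+1,i}.\tag{2.5}$$

Suppressing $t$ and $i$, let block $i$ consist of the standardized versions of

$$x^{(1)}=\theta u+a+2\eta,\quad x^{(2)}=\theta u+a-2\eta,\quad x^{(3)}=a,\quad x^{(4)}=\theta u-a-2\eta+g .$$

Here $\theta>0$ is a small absolute constant. The other $p-4m$ predictors are independent fair signs. The response is

$$y_t=\delta\sum_{i=1}^m(\Lambda u_{ti}+g_{ti})+\varepsilon_t,\qquad m=\lfloor c_*\delta^{-1/\gamma}\rfloor .$$

Each block spans $u,a,\eta,g$, so this is a model of the form (1.1).

The series is bounded and 3-dependent. Hoeffding's inequality on the residue classes of $t$ modulo 4 gives (A1) and (A2) with absolute constants. The matrix $\Gamma$ is block diagonal with fixed nonsingular blocks. Hence (A5) holds with $\bar D=1$, and $M$ and $\lambda_1$ are absolute. Take $\delta_0=\min\{1/2,\lambda_1/(2c_2)\}$. Then (A6) holds if $s_0$ is large.

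The constant $\Lambda\ge1$ will be chosen large, depending on $s_a$. We then choose $c_*$ so small that $4m\le K$ and $\|\beta\|_1\le1$. Since $\sum_j|\beta_j|^{1/\gamma}\le4m(C\Lambda\delta)^{1/\gamma}=O(1)$, Hölder's inequality gives (A3).

*The OGA path.* Consider first the population scores within one block when the response is $u$. Write $x^{(l)}=\theta\alpha_lu+d_l$, where $\alpha=(1,1,0,1)$ and $d_l$ is regarded as a vector in the coordinates $(a,\eta,g)$.

Suppose the $d_l$, $l\in J$, are linearly independent. Let $f_J$ be the vector in their span with $\langle f_J,d_l\rangle=\alpha_l$ for $l\in J$. The residual of $u$ after regression on $J$ is $u-\theta f_J+O(\theta^2)$. The score of $x^{(l)}$, divided by $\theta$, therefore tends to $|\alpha_l-\langle f_J,d_l\rangle|/\|d_l\|$ as $\theta\to0$. To three decimals, the limits are:

| $J$ | $f_J$ | $x^{(1)}$ | $x^{(2)}$ | $x^{(3)}$ | $x^{(4)}$ |
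|---|---|---|---|---|---|
| $\emptyset$ | $(0,0,0)$ | **.447** | **.447** | 0 | .408 |
| $\{1\}$ | $(1/5,2/5,0)$ | | .716 | .200 | **.816** |
| $\{1,4\}$ | $(1/5,2/5,2)$ | | **.716** | .200 | |
| $\{1,2,4\}$ | $(1,0,2)$ | | | **1** | |
| $\{2\}$ | $(1/5,-2/5,0)$ | **.716** | | .200 | .163 |
| $\{1,2\}$ | $(1,0,0)$ | | | **1** | .816 |

Call a block *complete* when $J\supset\{1,2,3\}$. The residual of $u$ is then exactly zero. Fix $\theta$ so that the scaled scores are within $.005$ of the table.

We now work on an event, of probability tending to one, on which the deviations in (A1) and (A2) are below their thresholds. There, every principal submatrix of $\hat\Gamma$ of order at most $K$ has smallest eigenvalue at least $\lambda_1/2$.

By Lemma A1, sample and population scores differ by at most $C\delta$, with $C$ absolute. The terms $\delta g_{ti}$ in the response change a population score by at most $\delta$. For large $\Lambda$, therefore, $\hat\mu_{J,j}/(\Lambda\theta\delta)$ is within $.01$ of the table. It is at most $.01$ for variables in complete blocks and for variables outside the blocks.

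It follows that OGA completes the blocks one at a time, each in the order $1,4,2,3$ or in the order $2,1,3$. This takes $k_1\le4m$ steps.

Consider a moment at which a new block $i$ is started. The selected columns span the same space as a collection of columns of types $u,a,\eta,g$. Each of these is supported either on $\{t:B_t=1\}$ or on its complement. Since $Y$ is supported on $\{t:B_t=1\}$, so is the current residual.

The columns of $x^{(1)}$ and $x^{(2)}$ agree on that set. Their inner products with the residual are thus exactly equal, and OGA takes the shorter column. Their squared lengths differ by $8\sum_ta_{ti}\eta_{ti}$. By (2.5), on $E$ the variable $x^{(4)}$ is omitted from block $i$ precisely when

$$i\in\mathcal I:=\{i:U_{n+1,i}=1\}.$$

*HDAIC stops at $k_1$.* Let $\varepsilon=(\varepsilon_1,\dots,\varepsilon_n)^\top$. We have $\hat\sigma_{k_1}^2\to1$ in probability, because $\|Y-\varepsilon\|^2/n\to0$ and $\|H_J\varepsilon\|^2/n\le CK\delta^2$ for $|J|\le K$.

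Each of the first $k_1$ steps lowers $\hat\sigma_k^2$ by at least its squared score, which exceeds $(.4\Lambda\theta\delta)^2$. If $(.4\Lambda\theta)^2>2s_a$, HDAIC prefers $k_1$ to all smaller $k$.

After step $k_1$, every score is at most $C\delta$ with $C$ absolute. The eigenvalue bound then gives $\hat\sigma_{k_1}^2-\hat\sigma_k^2\le C(k-k_1)\delta^2$ for $k_1<k\le K$. If $s_0$ is large, HDAIC also prefers $k_1$ to all these $k$. Thus $P(\hat k=k_1)\to1$.

*The forecast.* Let $V$ have the columns $u_i$ for $i\le m$ and $g_i$ for $i\notin\mathcal I$. Let $V_{n+1}$ collect the same variables at time $n+1$. The fitted coefficients of $a_i$ and $\eta_i$ vanish. Hence on $E$, apart from an event of probability $o(1)$,

$$\mathcal E_n=-2\delta|\mathcal I|+V_{n+1}^\top(V^\top V)^{-1}V^\top\Big(\varepsilon+\delta\sum_{i\in\mathcal I}g_i\Big).$$

Here $\|V_{n+1}\|\le C\sqrt m$ and $\|(V^\top V)^{-1}\|\le C/n$. Given $(B_t)$ and $\mathcal I$, each entry of $V^\top(\varepsilon+\delta\sum_{i\in\mathcal I}g_i)$ is a sum of uncorrelated centered terms, with second moment at most $16n(1+m\delta^2)$.

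The last term of the display is therefore $O_p(m/\sqrt n)=o_p(m\delta)$. Since $|\mathcal I|/m\to1/2$ in probability, $\mathcal E_n=-\{1+o_p(1)\}m\delta$ on $E$. This proves (ii). $\square$

**Remark 1.** For $\gamma=1$ the forecast is inconsistent, although $L_n\to0$ at the optimal rate. The same fitted model attains the optimal rate at $z_{n+4}$, which is independent of the sample. Since the example is 3-dependent, no assumption on the decay rate of mixing coefficients can exclude it.

### 2.3. A median of rolling forecasts

Let $N=\lfloor n/2\rfloor$. For $0\le s<N$, let $\hat\beta^{(s)}$ be the OGA+HDAIC estimator computed from the $N$ observations ending at time $n-s$. Define

$$\check y_{n+1}=\operatorname{median}\{z_{n+1}^\top\hat\beta^{(s)}:0\le s<N\}.$$

**Theorem 2.2.** *Suppose that the basic conditions hold for samples of size $N$. Then, in each of Cases I–III,*

$$(\check y_{n+1}-\beta^\top z_{n+1})^2=O_p(\varrho_n).$$

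**Proof.** Let $v$ now be the estimation error based on times $1,\dots,N$. Condition (A2), applied to times $N+1,\dots,2N$, gives with probability tending to one

$$X:=N^{-1}\sum_{t=N+1}^{2N}(v^\top z_t)^2\le v^\top\Gamma v+C\delta\|v\|_1^2 .$$

In Case I, (2.4) shows that $\delta\|v\|_1^2=O_p(\delta^{3-2/\gamma})=O_p(\varrho_n)$. In Cases II and III, the last sum in (2.3) is at most $C\|v\|$, so $\delta\|v\|_1^2\le C\delta K\|v\|^2=O_p(\varrho_n)$. Hence $X=O_p(\varrho_n)$.

If the squared error of the median exceeds $x\varrho_n$, so do at least half of the individual squared errors. By Markov's inequality and stationarity, this has probability at most

$$\frac2N\sum_{s=0}^{N-1}P\{(v^\top z_{N+s+1})^2>x\varrho_n\}\le2\,\mathrm E\min\{1,X/(x\varrho_n)\}.$$

Let $n\to\infty$ and then $x\to\infty$. $\square$

## 3. Analysis of OGA+HDAIC in Gaussian Models

### 3.1. An error bound for the unmodified forecast

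The example of Section 2.2 depends on near ties between scores. We now show that the loss of rate does not occur under the following condition.

**(G)** For a fixed $q\ge0$, the first $q$ entries of $z_t$ are the standardized lags $y_{t-1},\dots,y_{t-q}$, and the other entries form a vector $w_t$. The process $\xi_t=(y_t,w_t^\top)^\top$ is Gaussian and, for constants $c_0,C_0>0$,

$$\sum_{l\in\mathbb Z}\|\mathrm E(\xi_l\xi_0^\top)\|\le C_0,\qquad\inf_\vartheta\lambda_{\min}\Big(\sum_{l\in\mathbb Z}\mathrm E(\xi_l\xi_0^\top)e^{-il\vartheta}\Big)\ge c_0 .$$

For example, consider the ARX model $y_t=\sum_{l\le q}a_ly_{t-l}+b^\top w_t+\varepsilon_t$, with a fixed stable autoregressive polynomial and $\|b\|=O(1)$. It satisfies (G) whenever $(\varepsilon_t,w_t)$ is Gaussian and obeys the two displayed bounds. Feedback from past errors to $w_t$ is allowed.

**Theorem 3.1.** *Assume the basic conditions, (G) and $\|\beta\|_1=O(1)$. Then*

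$$\mathcal E_n^2=O_p\Big[\big\{1+(\log^3p/n)^{1/2}\big\}L_n\Big].$$

*In particular, if $\log p=O(n^{1/3})$, then $\mathcal E_n^2=O_p(\varrho_n)$ in each of Cases I–III.*

**Remark 2.** The proof uses only that $\hat k$ is a function of the OGA path and of the sample second moments of the response and the variables on that path. The first conclusion therefore holds for every stopping rule of this kind.

### 3.2. Some comparisons with existing results

Ing and Wei (2005) proved same-realization efficiency of AIC for nested autoregressions. Their result is in mean square and has the sharp constant, but it concerns fewer than $n$ deterministic candidate models. OGA has about $p^K$ possible paths. Theorem 2.1 shows that the two kinds of prediction error can then differ by a power of $n/\log p$.

The greedy-algorithm bounds of Ing and Lai (2011), Sancetta (2016) and Ing (2020) measure error at an independent point. So do the recent oracle inequalities for AIC of Jirak and Köstenberger (2024). Stankewitz (2022) bounds the in-sample and population risks of OGA for independent data. Basu and Michailidis (2015) bound estimation and in-sample errors of the Lasso under spectral conditions similar to (G).

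The direct way to transfer such results to $z_{n+1}$ is the inequality $|\mathcal E_n|\le\|z_{n+1}\|_\infty\|v\|_1$. For Gaussian data under (A3), it gives the rate $(\log p)(\log p/n)^{1-1/\gamma}$. Theorem 3.1 improves this to $(\log p/n)^{1-1/(2\gamma)}$ for every $\gamma\ge1$ when $\log p=O(n^{1/3})$.

Several of our tools are borrowed. Averaging over time to exploit stationarity, as in Theorem 2.2, is familiar from universal prediction; see Ornstein (1978). Gaussian integration by parts goes back to Stein (1981). Lemma A3 is an anti-concentration bound in the spirit of Chernozhukov et al. (2015). The new step is to integrate by parts along a direction that preserves every comparison among the selected variables, so that no stability of their order is needed.

### 3.3. Proof of Theorem 3.1

*Step 1: Notation.* Let $\omega$ collect $y_t$ for $1-q\le t\le n$ and $w_t$ for $1\le t\le n+1$. By (G), its covariance matrix $\Sigma$ has eigenvalues in $[c_0,C_0]$. Denote the corresponding components of $\tilde\omega=\Sigma^{-1}\omega$ by $\tilde y_t$ and $\tilde w_t$.

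Let $W=(Y,Z)$, with columns numbered $0,\dots,p$, and let $\mathcal F=\{q+1,\dots,p\}$. Let $\tilde W$ have rows $\tilde w_t^\top$, $t\le n$. Since $\mathrm E(\tilde\omega\omega^\top)=I$, the matrix $I_{\mathcal F}=\mathrm E(\tilde W^\top W/n)$ restricts a vector to its coordinates in $\mathcal F$. Put $\Delta=\tilde W^\top W/n-I_{\mathcal F}$.

Let $\Pi$ project $\mathbb R^{\mathcal F}$ onto the orthogonal complement of $\beta_{\mathcal F}$. For a target time $1\le\tau\le n+1$, set $\Psi_t=\Pi\,\mathrm E(w_tw_\tau^\top)$. Then $\sum_t\|\Psi_t\|\le C_0$, and $\omega=\Sigma\tilde\omega$ gives

$$w_\tau=\sum_{t=1}^{n+1}\Psi_t^\top\tilde w_t+\zeta,\qquad\mathrm E\|\zeta\|\le C.\tag{3.1}$$

Indeed, $\zeta=\sum_t\mathrm E(w_\tau w_t^\top)(I-\Pi)\tilde w_t+\sum_t\mathrm E(w_\tau y_t)\tilde y_t$, and $I-\Pi$ has rank at most one.

For a set $S$ of columns, let $G_S=W_S^\top W_S$, and let $W_{t,S}$ be row $t$ of $W_S$, written as a column. Let $\mathcal U_S\subset\mathbb R^{\mathcal F}$ be the span of $\beta_{\mathcal F}$ and the unit vectors $e_j$, $j\in S\cap\mathcal F$.

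Lemma A2 provides a compactly supported 1-Lipschitz function $\kappa(\omega)\in[0,1]$ with $P(\kappa=1)\to1$. On its support, the following hold for all $t,\tau$ and all $|S|\le K+q+1$:

- (a) $\|\omega\|_\infty\le C\sqrt{\log p}$.
- (b) The entries of $W^\top W/n$ are within $C\delta$ of their means.
- (c) The eigenvalues of $G_S/n$ lie in $[1/C,C]$.
- (d) $|(\Psi_tu)^\top\Delta a|\le C\sqrt K\delta\,\|\Psi_t\|\,\|u\|\,\|a\|$ for $u\in\mathcal U_S$ and $a$ supported on $S$.

Define

$$\mathcal A=\{\|v_k\|^2\le D/(k+1)\ \text{ for }0\le k\le K\},\qquad\chi=\kappa1_{\mathcal A}.$$

The bound $\|\beta\|_1=O(1)$ is (A3) with $\gamma=1$. By (2.2), $\limsup P(\mathcal A^c)$ is therefore arbitrarily small for large $D$. Constants below may depend on $D$.

For a deterministic path $\pi=(j_1,\dots,j_K)$, put $S=\{0,\dots,q\}\cup\{j_1,\dots,j_K\}$. We write $\hat\pi$ and $\hat S$ for the realized path and set. Let $r_k$ be the residual of $Y$ after $k$ steps of $\pi$, and let $\mu_k=|Z_{j_{k+1}}^\top r_k|/\|Z_{j_{k+1}}\|$. For $j\notin S$, define

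$$T_{jk}=n^{-1/2}\big(|Z_j^\top r_k|-\mu_k\|Z_j\|\big),\qquad T_j=\max_{0\le k<K}T_{jk}.$$

The equality $T_{jk}=0$ implies a nontrivial polynomial equation in $Z_j$, so it has probability zero. Hence, almost surely, $\hat\pi=\pi$ if and only if OGA restricted to the predictors in $S$ follows $\pi$ and $T_j<0$ for all $j\notin S$. The first requirement depends only on $G_S$. Given $\hat\pi=\pi$, so do $\hat k$, all $v_k$ and $\mathcal A$.

*Step 2: A vector field that preserves $G_S$.* Fix $\pi$, and let $P_S=W_SG_S^{-1}W_S^\top$. For $u\in\mathbb R^{\mathcal F}$, let $h$ be the matrix with rows $(\Psi_tu)^\top$, $t\le n$. Define a vector field $F^u(\omega)$, linear in $u$, as follows:

- Its components along the $y_t$ are zero.
- Its component along the matrix $W_{\mathcal F}$ is $(I-P_S)h$.
- Its component along $w_{n+1}$ is $\Psi_{n+1}u$.

Write $\partial_u$ for differentiation along $F^u$. Since $(I-P_S)W_S=0$,

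$$\partial_uG_S=0,\qquad\|F^u\|\le C_0\|u\|.\tag{3.2}$$

For $i\in S\cap\mathcal F$,

$$\frac{\partial P_S}{\partial W_{ti}}=(I-P_S)e_te_i^\top G_S^{-1}W_S^\top+W_SG_S^{-1}e_ie_t^\top(I-P_S).$$

Multiply by $e_t^\top$ on the left and by $he_i$ on the right, and sum over $t$ and $i$. The second summand contributes zero. Let $a_t=nG_S^{-1}W_{t,S}$, extended by zeros. We obtain

$$\operatorname{div}F^u=-(1-|S|/n)\sum_{t\le n}(\Psi_tu)^\top I_{\mathcal F}a_t .$$

Using $P_Se_t=Wa_t/n$ and (3.1), it follows that

$$\tilde\omega^\top F^u-\operatorname{div}F^u=u^\top(w_\tau-\zeta)-R(u),\qquad R(u)=\sum_{t\le n}(\Psi_tu)^\top\Big(\Delta+\frac{|S|}nI_{\mathcal F}\Big)a_t .$$

By (c) and (d), on the support of $\kappa$,

$$|R(u)|\le C\sqrt K\delta\,\|u\|\sum_{t\le n}\|\Psi_t\|\,\|W_{t,S}\|,\qquad u\in\mathcal U_S.\tag{3.3}$$

Let $\psi$ be Lipschitz and vanish outside the support of $\kappa$. For smooth $f$, Gaussian integration by parts and (3.2) give

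$$\mathrm E\big[f(G_S)\,\psi\,\{u^\top(w_\tau-\zeta)-R(u)\}\big]=\mathrm E\big[f(G_S)\,\partial_u\psi\big].\tag{3.4}$$

This is an identity between conditional expectations given $G_S$, so it extends to all bounded Borel $f$.

*Step 3: The effect on unselected variables.* Suppose that $\hat\pi=\pi$ and $\chi>0$. Then $\|\hat\beta_k\|_1\le\|\beta\|_1+\sqrt k\|v_k\|\le C$. By (b), $Z_j^\top r_k/n=-(\Gamma v_k)_j+O(\delta)$. Since $\|\Gamma\|\le C$,

$$|Z_j^\top r_k|\le\frac{Cn}{\sqrt{k+1}}\quad(j\le p,\ k\le K),\qquad\mu_k\le C\sqrt{\frac n{k+1}}\quad(k<K).\tag{3.5}$$

Let $j\notin S$ and $J=S\setminus\{0\}$. We can write $(I-P_S)Z_j=(I-H_J)(Z_j-\alpha Y)$, where $|\alpha|\le\|Z_j\|/\|(I-H_J)Y\|\le C$ by (c). Lemma A1 and (a) therefore give

$$\|(I-P_S)Z_j\|_\infty\le C\sqrt{\log p}.$$

By (3.2), $\hat\beta_k$ and $\mu_k$ have derivative zero along $F^u$. The choice of $\Pi$ ensures that $h\beta_{\mathcal F}=0$, so $\partial_ur_k=-(I-P_S)h\,v_{k,\mathcal F}$. Also $(I-P_S)r_k=0$. Hence

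$$\partial_u(Z_j^\top r_k)=-Z_j^\top(I-P_S)h\,v_{k,\mathcal F},\qquad\partial_u\|Z_j\|=Z_j^\top(I-P_S)he_j/\|Z_j\|.$$

Finally, $\|hx\|_1\le C_0\|u\|\,\|x\|$ for every $x$. Combining these facts with (3.5) and the definition of $\mathcal A$ yields, almost everywhere,

$$|\partial_uT_{jk}|\le C\delta\,\|u\|/\sqrt{k+1}.\tag{3.6}$$

*Step 4: A moment inequality.* Let $\Theta=\max_{t\le n}\mathrm E(\chi\|W_{t,\hat S}\|)$, which is finite. Let $Q$ be a random orthogonal projection that is a Borel function of $(\hat\pi,G_{\hat S})$, has range in $\mathcal U_{\hat S}$, and has rank at most $d$, where $d\ge1$. We claim that, uniformly in $\tau$,

$$\mathrm E(\chi\|Qw_\tau\|)\le C\big(\sqrt d+\sqrt K\delta\,\Theta+\delta\sqrt{K\log p}\big).\tag{3.7}$$

For each path the admissible projections form a compact set. By approximation, we may assume that $Q$ takes finitely many values.

Fix a path $\pi$ and one value of $Q$. Let $f(G_S)$ be the indicator that restricted OGA follows $\pi$, that the inequalities defining $\mathcal A$ hold, and that $Q$ takes this value. For $\epsilon>0$, put

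$$\Upsilon=\prod_{j\notin S}\min\{1,(-T_j)_+/\epsilon\}.$$

Summed over all paths and values of $Q$, the products $f\Upsilon$ increase almost surely to $1_{\mathcal A}$ as $\epsilon\downarrow0$.

Let $\phi(x)=(d+\|Qx\|^2)^{1/2}$ and $\Phi=\nabla\phi(w_\tau)$. Then

$$\Phi\in\mathcal U_S,\qquad\|\Phi\|\le1,\qquad\Phi^\top w_\tau\ge\|Qw_\tau\|-\sqrt d .$$

The Hessian of $\phi$ is nonnegative definite with trace at most $\sqrt d$. By (3.2), this gives $|\sum_l\partial_{e_l}\Phi_l|\le C_0\sqrt d$.

Apply (3.4) with $u=e_l$ and $\psi=\Phi_l\kappa\Upsilon$, and sum over $l\in\mathcal F$. By linearity in $u$, and since $|\partial_\Phi\kappa|\le C_0$,

$$\mathrm E(f\kappa\Upsilon\|Qw_\tau\|)\le\mathrm E\big[f\Upsilon\{C\sqrt d+\|\zeta\|+\kappa|R(\Phi)|\}\big]+\mathrm E(f\kappa|\partial_\Phi\Upsilon|).\tag{3.8}$$

Now sum over paths and values of $Q$. By (3.1) and (3.3), the first terms on the right add up to at most $C(\sqrt d+\sqrt K\delta\,\Theta)$.

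Almost surely, $f\kappa\,\partial_\Phi\Upsilon$ vanishes unless $\hat\pi=\pi$ and $\chi>0$. In that case,

$$|\partial_\Phi\Upsilon|\le\epsilon^{-1}\sum_{j\notin S}1\{-\epsilon\le T_j<0\}\,|\partial_\Phi T_j|.$$

Let $\mathcal L$ consist of $K$ and the numbers $1,2,4,\dots$ below $K$. Suppose the maximum defining $T_j$ is attained at $k$, and let $l$ be the smallest element of $\mathcal L$ exceeding $k$. Then $l\le2(k+1)$ and $T_j=\max_{k'<l}T_{jk'}$.

By (3.6) and Lemma A3, for small $\epsilon$ the last terms in (3.8) add up to at most

$$\sum_{l\in\mathcal L}\frac{C\delta}{\epsilon\sqrt l}\cdot\epsilon\,l\sqrt{\log p}\le C\delta\sqrt{K\log p}.$$

Letting $\epsilon\downarrow0$ proves (3.7).

*Step 5: Two applications of (3.7).* Put $b_n=\delta\sqrt{K\log p}$, so that $b_n\le C(\log^3p/n)^{1/4}$.

First let $Q$ be the coordinate projection onto $\hat S\cap\mathcal F$, with $d=K$ and $\tau\le n$. The other $q+1$ entries of $W_{\tau,\hat S}$ have bounded variances. Hence

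$$\Theta\le C(\sqrt K+\sqrt K\delta\,\Theta+b_n).$$

Since $\sqrt K\delta\to0$, we get $\Theta\le C(\sqrt K+b_n)$ for large $n$.

Next let $Q$ project onto the span of $v_{\mathcal F}\in\mathcal U_{\hat S}$, with $d=1$ and $\tau=n+1$. Because $K\delta\le\bar\delta$, (3.7) gives $\mathrm E(\chi\|Qw_{n+1}\|)\le C(1+b_n)$. As $\limsup P(\chi<1)$ is arbitrarily small for large $D$, it follows that $\|Qw_{n+1}\|=O_p(1+b_n)$. Finally,

$$|\mathcal E_n|\le\Big(\sum_{j\le q}|z_{n+1,j}|+\|Qw_{n+1}\|\Big)\|v\|,\qquad\|v\|^2\le L_n/\lambda_1 .$$

This proves the theorem. $\square$

## 4. Conclusions

The conditions that make OGA+HDAIC optimal at an independent point do not make it optimal at the next observation. For bounded data, the worst-case exponent falls from $1-1/(2\gamma)$ to exactly $1-1/\gamma$, because selection can align many small omitted terms with the future predictors. A median of rolling forecasts removes this loss under the original conditions, and under (G) the loss does not arise.

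Condition (G) excludes models containing several lags of an exogenous series, as well as designs with unbounded largest eigenvalue. Theorem 2.2 covers such models, but whether the unmodified Gaussian forecast is rate optimal in them remains open. Our bounds are in probability, and mean square versions would require further work.

## Appendix

### A1. Sample and population regressions

Let $\mu_{J,j}$ be the covariance of $z_{tj}$ with the population residual of $y_t$ on $(z_{ti})_{i\in J}$.

**Lemma A1.** *Assume (A5) and let $|J|\le\bar D/\delta$. Suppose that $\|\beta\|_1\le C$, that $\|(Z_J^\top Z_J/n)^{-1}\|\le C$, and that the entries of $Z^\top(Y,Z)/n$ are within $C\delta$ of their means. Then for $j\notin J$, the sample regression coefficients of $Z_j$ and of $Y$ on $Z_J$ have $\ell_1$-norm at most $C'$, and*

$$|n^{-1}Z_j^\top(I-H_J)Y-\mu_{J,j}|\le C'\delta .$$

*The constant $C'$ depends only on $C$, $M$ and $\bar D$.*

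**Proof.** Let $\alpha$ and $\alpha_y$ be the population coefficients of $z_{tj}$ and $y_t$. We have $\|\alpha\|_1\le M$ and, by linearity, $\|\alpha_y\|_1\le\max(1,M)\|\beta\|_1$. The sample coefficients satisfy

$$\hat\alpha-\alpha=(Z_J^\top Z_J/n)^{-1}\,Z_J^\top(Z_j-Z_J\alpha)/n .$$

The last vector has entries $O(\delta)$, so $\|\hat\alpha-\alpha\|_1=O(|J|\delta)=O(1)$. The same argument applies to $Y$. Finally,

$$n^{-1}Z_j^\top(I-H_J)Y=n^{-1}(Z_j-Z_J\hat\alpha)^\top(Y-Z_J\alpha_y).$$

Replacing the sample moments on the right by their means costs $O(\delta)$ and gives $\mu_{J,j}$. $\square$

### A2. Typical Gaussian samples

**Lemma A2.** *Under (G) and (2.1), there is a function $\kappa$ with the properties stated in Step 1.*

**Proof.** Let $X,X'\in\mathbb R^n$ be jointly Gaussian and centered, with covariance matrices of bounded norm. The Hanson–Wright inequality (Rudelson and Vershynin, 2013, Theorem 1.1) gives

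$$P(|X^\top X'-\mathrm EX^\top X'|>nx)\le2e^{-cnx^2},\qquad0<x\le1 .$$

This applies to vectors $Wa$ and $\tilde Wa'$ with deterministic unit vectors $a$ and $a'$. A union bound with $x=C\delta$ gives (b) with probability tending to one. Gaussian tail bounds give (a).

Take $1/4$-nets of the unit spheres of all the spaces $\mathbb R^S$ and $\Psi_t\mathcal U_S$. Over all $S,t,\tau$, they contain at most $\exp(CK\log p)$ pairs of points. A union bound with $x=C\sqrt K\delta=o(1)$ gives (c) and (d). It also gives $\|\tilde Wa'\|\le C\sqrt n\|a'\|$ on every $\Psi_t\mathcal U_S$.

Let $\mathcal G$ be the compact set of $\omega$ satisfying all these bounds, and put $\kappa(\omega)=\{1-\operatorname{dist}(\omega,\mathcal G)\}_+$. Moving $\omega$ by at most one changes $W$ and $\tilde W$ by $O(1)$ in spectral norm. Starting from $\mathcal G$, the normalized bilinear forms in (b)–(d) then change by $O(n^{-1/2})$. Thus (a)–(d) hold on the support of $\kappa$ with a larger constant. $\square$

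### A3. Variables that are almost selected

**Lemma A3.** *In the setting of Section 3.3, compute $T_{jk}$ along $\hat\pi$. For large $n$, all $1\le l\le K$ and all sufficiently small $\epsilon$,*

$$\sum_{j\in\mathcal F}P\Big(\chi>0,\ j\notin\hat S,\ -\epsilon\le\max_{k<l}T_{jk}<0\Big)\le C\epsilon\,l\sqrt{\log p}.$$

**Proof.** Fix $j$ and call the corresponding event $E_j$. Run OGA with predictor $j$ removed, and let $r_k,\mu_k$ refer to that run. They are functions of the coordinates of $\omega$ other than $Z_j$. On $E_j$ the two runs agree.

Condition on those coordinates and on the component of $Z_j$ orthogonal to $r_K$. The remaining coordinate $x=Z_j^\top r_K/\|r_K\|$ is normal with variance in $[c_0,C_0]$. Define

$$f_\pm(x)=n^{-1/2}\max_{k<l}\{\pm Z_j(x)^\top r_k-\mu_k\|Z_j(x)\|\}.$$

If $f_+(x)>0$ or $f_-(x)>0$, then $j\in\hat J_l$. Otherwise the two runs would agree for $l$ steps, and $j$ would beat the winner at one of them.

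Suppose the conditional section of $E_j$ is nonempty. By (c) and (3.5), we have $\|r_K\|\ge c\sqrt n$ and $\mu_k\le C\sqrt n$. Moreover, every point of the section satisfies $|x|\le C\sqrt{n/K}$ and $\|Z_j(x)\|\ge c\sqrt n$.

On the interval $|x|\le C\sqrt{n/K}+2$, the derivative of $\|Z_j(x)\|$ is therefore $x/\|Z_j(x)\|=o(1)$. The derivative of $Z_j(x)^\top r_k$ equals $\|r_K\|$ for every $k$, because $r_K^\top r_k=\|r_K\|^2$. Hence $f_+$ increases on this interval with slope at least some $c'>0$.

Consequently, the points of the section with $-\epsilon\le f_+<0$, if there are any, lie in an interval $[x_1-\epsilon/c',x_1]$ such that $f_+>0$ on $(x_1,x_1+1]$.

If $x_1$ is within $C\sqrt{\log p}$ of the conditional mean, the conditional density varies by a bounded factor within distance $(\log p)^{-1/2}$ of $x_1$. Otherwise it is at most $1/p$ there. For $\epsilon/c'\le(\log p)^{-1/2}$, the interval thus has conditional probability at most

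$$C\epsilon\{\sqrt{\log p}\;P(j\in\hat J_l\mid\cdot)+1/p\}.$$

The same argument applies to $f_-$. Take expectations, sum over $j$, and use $\sum_jP(j\in\hat J_l)\le l$. $\square$
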